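\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Accelerating Network Systems under Heterogeneous Delays: A Local Reconfiguration and the Limits of Linear Time-Invariant Redesign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much a network system, reverse-engineered as a gradient flow, can be accelerated when each source is redesigned from local data alone. We consider continuous-time networks with strongly concave utilities, monotone Lipschitz prices and arbitrary constant round-trip times $\tau_i$. We seek a convergence time constant of the form $\max_i\tau_i\varphi(\kappa_i)$, where $\kappa_i$ is a local condition number. The classical law needs $\varphi$ of order $\kappa$. For each $\theta\in(0,1]$, we construct extra dynamics with $O(\log(2\kappa/\theta))$ states that give global convergence with $\varphi=O((\kappa/\theta)^{1/(2-\theta)})$. We then prove two converses, for finite-dimensional linear time-invariant source laws with static links and $\kappa$ above an absolute constant. First, every achievable $\varphi$ is matched by one member of this family up to an absolute factor. Thus every exponent above $1/2$ is achievable and $1/2$ is not. Second, each state buys at most a constant factor of speed-up, so heavy ball, Nesterov-type and all other laws of bounded order cannot improve on the order $\kappa$. The redesign extends to primal-dual systems with smooth utilities and full-row-rank constraints, where the links need network-wide tuning.
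\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} infrastructures such as the Internet are run by many local controllers, none of which knows the whole system. These controllers can often be reverse-engineered as one algorithm for one optimization problem~\cite{kelly,chiang}. Shu, Zhang, Li and Papachristodoulou~\cite{shu} turned this observation into a retrofit procedure. They identify the hidden problem, solve it by a faster method, and implement the difference as extra dynamics. For gradient systems they add a heavy ball (HB) or accelerated gradient descent (AGD) term, which reduces the convergence time from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number. Their analysis is free of delays and their tuning uses global constants. They leave continuous time, nonlinear systems and robustness to delays for future work.

Delays matter particularly in their leading example, Internet congestion control. Round-trip times (RTTs) differ by orders of magnitude, and no source knows those of the others. The classical protocols are \emph{scalable}: if each source divides its gain by its own RTT, the linearized network is stable for every topology and all delays~\cite{johari,vinnicombe,massoulie,paganini}. Global stability conditions appear in~\cite{ying,peet}, and a related scale-free theory for power systems in~\cite{pates}. A retrofit that preserves the control structure should preserve this property too. The question is then whether acceleration and scalability are compatible.

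Existing work does not settle it. Momentum for network problems is studied in~\cite{ghadimi}. The accelerated methods in~\cite{hannah,dream} tolerate delays, but are governed by one global delay parameter. In~\cite{miller}, algorithms are synthesized for a given delay structure. The method in~\cite{kovalev} runs two blocks at different accelerated rates by means of a coordinated inner loop. The closest result in spirit is~\cite{even}, where step sizes and rates depend on local delays, but without the square-root improvement.

The contribution of this paper is threefold.
\begin{itemize}
\item We give a local, time-invariant redesign with time constant $O(\max_i\tau_i(\kappa_i/\theta)^{1/(2-\theta)})$ for any protocol constant $\theta\in(0,1]$ (Theorem~\ref{th:O}). Convergence is global for strongly concave utilities, monotone Lipschitz prices, any topology and any constant RTTs. Theorem~\ref{th:S} treats hard constraints under additional assumptions.
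\item We prove that this one-parameter family is complete. Any linear time-invariant (LTI) source protocol that guarantees a time constant $\max_i\tau_i\varphi(\kappa_i)$ is matched by one member, up to an absolute factor, for all $\kappa$ above an absolute constant (Theorem~\ref{th:rate}). For a single value of $\kappa$, the best $\varphi$ has order $\sqrt{\kappa\ln\kappa}$.
\item In the same class of protocols, a speed-up by a factor $S$ needs $\Omega(\log S)$ states (Theorem~\ref{th:order}). Hence no tuning of the HB, AGD or hat-x redesigns accelerates scalably.
\end{itemize}

Several tools are classical. The loop shape is Bode's constant-phase design~\cite{bode}, approximated by geometrically spaced lags as in~\cite{oustaloup}. The convergence proof uses Zames--Falb multipliers~\cite{zames}, exponential weights as in~\cite{lessard}, and the homotopy argument of~\cite{megretski}. A passivity framework for flow control was developed in~\cite{wen}. Analytic function theory has been used to bound the rates of delay-free algorithms in~\cite{ugrinovskii}.

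Section~\ref{se:pre} describes the target systems and the problem. Section~\ref{se:re} states the redesign and its limits. Section~\ref{se:ex} returns to two examples, and Section~\ref{se:con} concludes. The longer proofs are in the appendices.

\noindent\textbf{Notations:} The matrix $|R|$ has entries $|R_{li}|$, and $A\preceq B$ means that $B-A$ is positive semi-definite. We write $N_X(x)$ for the normal cone of an interval $X$ at $x$, $\partial$ for the subdifferential, $[v]_+$ for $\max\{v,0\}$, and $\ii$ for the imaginary unit. Arguments, powers and logarithms of complex numbers are principal. A constant is \emph{absolute} if it depends on nothing, and $C$ denotes such constants. A signal converges \emph{with time constant $T$} if its error is $O(e^{-t/T})$, with a prefactor that may depend on the network and the initial condition.

\section{Preliminaries}\label{se:pre}

Finitely many sources $i$ and links $l$ are coupled by a real matrix $R$. Source $i$ sets a rate $x_i$ and link $l$ sets a price $p_l$. They observe, respectively, $q_i$ and $y_l$, where
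\begin{equation}\label{eq:net}
y_l(t)=\sum_iR_{li}\,x_i(t-a_{li}),\qquad q_i(t)=\sum_lR_{li}\,p_l(t-b_{li}).
\end{equation}
The delays are nonnegative constants. Unless stated otherwise, $a_{li}+b_{li}=\tau_i>0$ whenever $R_{li}\ne0$. We use delayed network versions of the two classes of~\cite{shu}.

\subsection{Target Systems: Class-$\mathcal O$}

Here the links are static and the sources follow a projected gradient law:
\begin{equation}\label{eq:orig}
p_l=f_l(y_l),\qquad \dot x_i\in k_i\big(U_i'(x_i)-q_i\big)-N_{X_i}(x_i).
\end{equation}

\begin{ass}\label{as:O}
(i) $U_i$ is continuously differentiable and $\mu_i$-strongly concave on a closed interval $X_i$, with $\mu_i>0$. (ii) $f_l:\mathbb R\to\mathbb R$ is nondecreasing and $\ell_l$-Lipschitz, with $\ell_l>0$. (iii) The numbers $L_i\ge\mu_i$ satisfy $|R|^T\diag\{\ell_l\}|R|\preceq\diag\{L_i\}$.
\end{ass}

By diagonal dominance, the matrix inequality holds if $L_i\ge\sum_l|R_{li}|\ell_l\sum_k|R_{lk}|$. This bound involves only the links used by source $i$. We call $\kappa_i=L_i/\mu_i$ the \emph{local condition number}. Reverse-engineering~\eqref{eq:orig} gives the problem
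\begin{equation}\label{eq:optO}
\min_{x_i\in X_i}\ -\sum_iU_i(x_i)+\sum_l\int_0^{(Rx)_l}f_l(v)\,dv,
\end{equation}
whose unique solution is denoted by $x^*$.

\subsection{Target Systems: Class-$\mathcal S$}

Here the links integrate $y_l-c_l$, and the network is a primal-dual algorithm for
\begin{equation}\label{eq:optS}
\min_x\ -\sum_iU_i(x_i)\quad\text{s.t.}\quad Rx\le c .
\end{equation}
Any of the constraints may instead be an equality.

\begin{ass}\label{as:S}
$X_i=\mathbb R$, $U_i$ is $\mu_i$-strongly concave, $U_i'$ is $\bar L_i$-Lipschitz, and $R$ has full row rank.
\end{ass}

Under this assumption~\eqref{eq:optS} has a unique primal-dual solution $(x^*,p^*)$.

\subsection{Problem Setup}

We seek extra dynamics for each source in~\eqref{eq:orig} that use only its own signals $x_i,q_i$ and its own data $\tau_i,\mu_i,L_i$. Every network formed by such sources should converge to $x^*$ with time constant
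\begin{equation}\label{eq:profile}
\max_i\ \tau_i\,\varphi(\kappa_i).
\end{equation}
We call $\varphi$ the \emph{profile} of the redesign. It measures the convergence time in round trips. The problem is to find which profiles can be achieved, and with how many extra states.

\section{Redesign Methodology}\label{se:re}

\subsection{Systems in Class-$\mathcal O$}

\subsubsection{Convergence Rate of the Original Systems}
The scalable choice of gain in~\eqref{eq:orig} is $k_i=\varepsilon/(L_i\tau_i)$, with $\varepsilon$ at most of order one~\cite{vinnicombe,massoulie}. If the utility is quadratic with curvature $\mu_i$ and the price is constant, source $i$ then relaxes with time constant $\tau_i\kappa_i/\varepsilon$. The original profile is therefore at least of order $\kappa$.

\subsubsection{Redesign via a Multi-scale Momentum Method}
HB adds momentum on one time scale. We spread it over all dyadic scales between the RTT and the convergence time. Define
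\begin{equation}\label{eq:Phi}
\Phi_n(u)=\frac{u^2}{u+1}\prod_{j=1}^n\frac{u+2^{\theta-j}}{u+2^{-j}},
\end{equation}
which imitates $u^{2-\theta}$ for $2^{-n}\le|u|\le1$.

\begin{algorithm}[h]
\caption{Multi-scale momentum at source $i$}\label{alg}
\textbf{Setting:} The constants $\theta\in(0,1]$ and $\varepsilon\in(0,1)$ are part of the protocol. Let $k_i=\varepsilon/(L_i\tau_i)$, and let $n_i\ge1$ be the least integer with $2^{(2-\theta)n_i}\ge\kappa_i/\varepsilon$. For $0\le j\le n_i$, let $r_{ij}$ be the residue of $\Phi_{n_i}$ at $-2^{-j}$, and let $\beta_{ij}=2^{-j}+2^{-n_i}$.
\begin{align*}
\dot x_i&\in k_i\big(U_i'(x_i)-q_i\big)+\Delta u_i-N_{X_i}(x_i),\\
\Delta u_i&=\frac1{\tau_i}\sum_{j=0}^{n_i}\frac{r_{ij}}{\beta_{ij}}(x_i-\hat x_{ij})-k_i(q_i-\hat q_i),\\
\tau_i\dot{\hat x}_{ij}&=\beta_{ij}(x_i-\hat x_{ij}),\qquad \tau_i\dot{\hat q}_i=q_i-\hat q_i .
\end{align*}
\end{algorithm}

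Algorithm~\ref{alg} is the original law plus a linear term $\Delta u_i$, which vanishes at equilibrium and needs $n_i+2$ states. The links are unchanged. An initial condition consists of continuous histories of the $x_i$ with values in $X_i$, together with arbitrary filter states.

\begin{theo}\label{th:O}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let Assumption~\ref{as:O} hold, let $p_l=f_l(y_l)$, and let every source run Algorithm~\ref{alg} with $\varepsilon\le c_0\theta$. Then, from every initial condition, $x(t)$ converges to $x^*$ with time constant
\begin{equation}\label{eq:T}
T=\max_i2^{n_i+1}\tau_i\le4\max_i\ \tau_i\Big(\frac{\kappa_i}{\varepsilon}\Big)^{1/(2-\theta)}.
\end{equation}
If $\varepsilon\le c_0\theta^2$, the same holds for all constant delays with $a_{li}+b_{li}\le\tau_i$.
\end{theo}
\begin{proof}
See Appendix~\ref{ap:O}.
\end{proof}

The last statement means that a source needs only an upper bound on its own RTT. We have not optimized $c_0$.

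\subsubsection{Limits of Linear Time-Invariant Redesign}
For the converse results we ask a competing protocol to work only on one link, with quadratic utilities and RTTs bounded away from zero.

\begin{defi}\label{de:prot}
Let $\mathcal K\subset[1,\infty)$ be nonempty. A source of \emph{type} $(\tau,\kappa)\in[1,\infty)\times\mathcal K$ has RTT $\tau$, $L_i=1$, and $U_i(x)=-x^2/(2\kappa)$ on $\mathbb R$. An \emph{LTI protocol} on $\mathcal K$ assigns to each type a law $x_i=-K_{\tau,\kappa}(s)q_i$, where $K_{\tau,\kappa}$ is real, rational and proper, and $K_{\tau,\kappa}(0)=\kappa$. The \emph{order} $d(\tau,\kappa)$ is its McMillan degree.

A \emph{test network} consists of $N$ sources of any types sharing one link, with $R_{1i}=1$, $a_{1i}=0$, and $f(y)=\ell y$ for some $\ell\in[0,1/N]$. The protocol has \emph{profile} $\varphi:\mathcal K\to[1,\infty)$ if, in every test network, the rates converge to zero with time constant~\eqref{eq:profile} along every trajectory.
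\end{defi}

The condition $K_{\tau,\kappa}(0)=\kappa$ preserves the steady-state relation $U_i'(x_i)=q_i$. The dependence of the law on $(\tau,\kappa)$ is arbitrary. Test networks satisfy Assumption~\ref{as:O}. Hence Algorithm~\ref{alg} with $\varepsilon=c_0\theta$ gives an LTI protocol with profile
\[
\varphi_\theta(\kappa)=4\big(\kappa/(c_0\theta)\big)^{1/(2-\theta)} .
\]

\begin{theo}\label{th:rate}
There are absolute constants $c_1>0$ and $\kappa_0\ge e^7$ with the following property. If an LTI protocol on $\mathcal K\subset[\kappa_0,\infty)$ has profile $\varphi$, then there is $\theta\in(0,1]$ such that
\[
\varphi(\kappa)\ge c_1(\kappa/\theta)^{1/(2-\theta)}\qquad\text{for all }\kappa\in\mathcal K .
\]
In particular, $\varphi_\theta\le4\varphi/(c_0c_1)$ on $\mathcal K$.
\end{theo}

\begin{theo}\label{th:order}
If an LTI protocol on $\mathcal K\subset[\kappa_0,\infty)$ has profile $\varphi$, then
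\[
\frac{\kappa}{\varphi(\kappa)}\le A^{\,d(\tau,\kappa)+1}\qquad\text{for every type }(\tau,\kappa).
\]
Here $A=\exp(C\varphi(\kappa_1)^2)$, where $C$ is absolute and $\kappa_1$ is any fixed element of $\mathcal K$.
\end{theo}
\begin{proof}[Proof of Theorems~\ref{th:rate} and~\ref{th:order}]
See Appendix~\ref{ap:low}.
\end{proof}

\begin{coro}\label{co:main}
For LTI protocols on $[\kappa_0,\infty)$:
\begin{enumerate}
\item If the order is bounded, then $\varphi(\kappa)=\Omega(\kappa)$.
\item A profile $O(\kappa^a)$ is achievable if and only if $a>1/2$. No profile $\kappa^{1/2+o(1)}$ is achievable.
\item For $1/2<a<1$, order $\Theta(\log\kappa)$ is necessary and sufficient for a profile $O(\kappa^a)$.
\end{enumerate}
For LTI protocols on a single value $\mathcal K=\{\kappa\}$ with $\kappa\ge\kappa_0$, the infimum of $\varphi(\kappa)$ lies between absolute multiples of $\sqrt{\kappa\ln\kappa}$.
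\end{coro}
\begin{proof}
Theorem~\ref{th:order} gives 1) and the necessity in 3). Theorem~\ref{th:rate} gives the necessity in 2). Theorem~\ref{th:O} with $\theta=\min\{1,2-1/a\}$ gives both sufficiency claims.

For the last claim, note that $\frac12+\frac\theta4\le\frac1{2-\theta}\le\frac12+\frac\theta2$. Since $e^v\ge2v$, every $\theta\in(0,1]$ satisfies
\[
(\kappa/\theta)^{1/(2-\theta)}\ge\sqrt{\kappa\cdot\kappa^{\theta/2}/\theta}\ge\sqrt{\kappa\ln\kappa}.
\]
The choice $\theta=1/\ln\kappa$ gives $\varphi_\theta(\kappa)\le C\sqrt{\kappa\ln\kappa}$.
\end{proof}

The continuous-time HB law is $m\ddot x_i+b\dot x_i=U_i'(x_i)-q_i$. The AGD version adds a multiple of the derivative of the right-hand side, and the hat-x law adds one low-pass filter to~\eqref{eq:orig}. All three have order at most two, so item 1) applies however their coefficients depend on $(\tau,\kappa)$. TABLE~\ref{ta} summarizes the results.

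\begin{table}[h]
\centering
\caption{Best scalable time constants of LTI protocols, in round trips.}\label{ta}
\begin{tabular}{c|c|c}
\hline\hline
Order of the source law & Condition numbers served & Profile\\ \hline
Bounded (original, HB, AGD, hat-x) & all $\kappa\ge\kappa_0$ & $\Omega(\kappa)$\\
$\Theta(\log\kappa)$ & all $\kappa\ge\kappa_0$ & $O(\kappa^a)$ for any chosen $a>1/2$\\
Unrestricted & all $\kappa\ge\kappa_0$ & $\Omega(\kappa^a)$ for some $a>1/2$\\
Unrestricted & one $\kappa\ge\kappa_0$ & $\Theta(\sqrt{\kappa\ln\kappa})$\\ \hline\hline
\end{tabular}
\end{table}

\begin{rem}
The mechanism is as follows. An accelerated source of low order behaves like a double integrator over a wide band, where it has almost no phase margin. A second source with a longer RTT must inject some negative damping near the frequency set by that RTT. If this frequency falls in the band, the pair is unstable for a suitable traffic mix. A scalable law must therefore keep some phase margin at every scale. This costs a fixed part of the exponent, and a number of states proportional to the number of scales. The argument needs an unbounded range of RTTs. It does not exclude HB or AGD when a common bound on the RTTs is known.
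\end{rem}

\subsection{Systems in Class-$\mathcal S$}

We combine Algorithm~\ref{alg} with the augmented Lagrangian link law (compare~\cite{shu,qu})
\begin{equation}\label{eq:AL}
p_l=\big[\hat p_l+\ell_l(y_l-c_l)\big]_+,\qquad T_S\,\dot{\hat p}_l=p_l-\hat p_l ,
\end{equation}
where $[\cdot]_+$ is omitted for an equality constraint.

\begin{theo}\label{th:S}
There is an absolute constant $C_1$ with the following property. Let Assumption~\ref{as:S} hold. Choose $\ell_l>0$ with
\begin{equation}\label{eq:rank}
R\diag\{1/\bar L_i\}R^T\succeq C_1\diag\{1/\ell_l\},
\end{equation}
and then $L_i$ as in Assumption~\ref{as:O}(iii). Let the sources run Algorithm~\ref{alg}, with $\varepsilon$ and the delays as in either case of Theorem~\ref{th:O}. Let the links run~\eqref{eq:AL} with $T_S\ge4T$, where $T$ is given by~\eqref{eq:T}. Then, from every initial condition, $(x,p)$ converges to $(x^*,p^*)$ with time constant $2T_S$.
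\end{theo}
\begin{proof}
See Appendix~\ref{ap:S}.
\end{proof}

All signals remain local in Theorem~\ref{th:S}. Unlike in Theorem~\ref{th:O}, however, the choice of $\ell_l$ and $T_S$ uses network-wide bounds.

\subsection{Reconfiguration Steps}
\begin{enumerate}
\item \textbf{Reverse-engineering:} Identify~\eqref{eq:optO} or~\eqref{eq:optS}, and the local data $\tau_i,\mu_i,L_i$.
\item \textbf{Acceleration:} Fix $\theta$ and $\varepsilon$. Smaller $\theta$ improves the exponent and worsens the prefactor.
\item \textbf{Implementation:} Set the gain $k_i$ and add $\Delta u_i$ at each source. In Class-$\mathcal S$, also use~\eqref{eq:AL} at the links.
\end{enumerate}

\section{Examples Revisited}\label{se:ex}

\subsection{Internet Congestion Control}
As in~\cite{shu}, let $R$ be a routing matrix, $U_i=\log x_i$, and $f_l(y)=[y-c_l+\sigma]_+/\sigma^2$. Restrict $x_i$ to $[\underline x_i,\bar x_i]$ with $\underline x_i>0$. If link $l$ carries $N_l$ sources, then for small $\sigma$ we may take $\kappa_i=\sigma^{-2}\bar x_i^2\sum_lR_{li}N_l$. Enforcing the capacities accurately requires small $\sigma$. The best scalable guarantee for the original law is then of order $\sigma^{-2}$ round trips, while Algorithm~\ref{alg} guarantees order $\sigma^{-2/(2-\theta)}$. When a distant user joins, no other source needs to learn its RTT.

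\subsection{Distributed PI Control}
Let $R$ be the signed edge-node incidence matrix of a tree, and impose $Rx=0$. Let each $U_i$ be quadratic with curvature $\mu$, its linear term containing a constant disturbance. Then~\eqref{eq:AL} is a proportional-integral (PI) controller on each edge. For a path of $N\ge2$ agents, $RR^T\succeq4N^{-2}I$ and $|R|^T|R|\preceq4I$, so we may take $\kappa_i=C_1N^2$. With $\theta=1/\ln\kappa_i$, $\varepsilon=c_0\theta$ and $T_S=4T$, Theorem~\ref{th:S} gives consensus with time constant $O(N\sqrt{\ln N}\max_i\tau_i)$.

\section{Conclusion and Future Work}\label{se:con}

Under Assumption~\ref{as:O}, a network gradient system can be accelerated by a local retrofit for arbitrary constant RTTs. Among LTI source protocols with a guarantee of the form~\eqref{eq:profile}, we have determined the achievable profiles for $\kappa\ge\kappa_0$ up to an absolute factor. Logarithmically many states are necessary and sufficient to improve the exponent.

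Our converses do not cover time-varying or adaptive laws, or dynamic links. Whether these can reach the exponent $1/2$ scalably remains open. Time-varying delays and a fully local tuning for Class-$\mathcal S$ are also left for future work.

\appendices

\section{Proof of Theorem~\ref{th:O}}\label{ap:O}

Put $\gamma=\min_i2^{-n_i}/\tau_i=2/T$ and $\eta=\theta/30$, and fix $0<\lambda\le\gamma/2$. Note that $\gamma\tau_i\le1/2$.

Let $\mathcal L$ be the space of real signals that vanish for $t<0$ and have finite norm for the inner product $\langle v,w\rangle=\int e^{2\lambda t}vw\,dt$. Let $\mathcal H$ consist of the locally absolutely continuous $v$ on $\mathbb R$ with $v,\dot v\in\mathcal L$. Every $v\in\mathcal H$ is $O(e^{-\lambda t})$. We write $\|v\|_t=\|v1_{[0,t]}\|$. We use the same letter for a signal and its Laplace transform on the line $s=-\lambda+\ii\omega$, so that $\langle v,w\rangle=\frac1{2\pi}\int\re(v\bar w)\,d\omega$. The letter $\Gamma$ denotes constants that may depend on the network, the protocol and $\lambda$, but not on the signals or on the parameter $\varsigma$ below.

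Define
\[
Z_i(s)=\frac{L_i}\varepsilon\Phi_{n_i}(\tau_is+2^{-n_i}),\qquad P_i(s)=\frac{1+2\tau_is}{1+\tau_is},\qquad M(s)=(s+\gamma)^{1-\eta}.
\]
All poles and zeros of $Z_i$ and $P_i$ lie in $\re s\le-\gamma$. For $\re u>0$, each factor of the product in~\eqref{eq:Phi} has modulus in $[1,2^\theta]$, so
\begin{equation}\label{eq:mod}
\frac{|u|^2}{|1+u|}\le|\Phi_n(u)|\le2^{n\theta}|u|^2 .
\end{equation}
In particular $Z_i(0)\le\mu_i$.

Let $h_i$ equal $-U_i$ on $X_i$ and $+\infty$ elsewhere. By partial fractions,
\[
k_i\big(Z_i(s)-Z_i(0)\big)=s-\frac1{\tau_i}\sum_{j=0}^{n_i}\frac{r_{ij}}{\beta_{ij}}\,\frac{\tau_is}{\tau_is+\beta_{ij}} .
\]
Hence Algorithm~\ref{alg} reads $0\in(Z_i-Z_i(0))x_i+\partial h_i(x_i)+P_iq_i$. Let $y^*,p^*,q^*$ be the equilibrium values. Optimality of $x^*$ gives $-q_i^*\in\partial h_i(x_i^*)$. Therefore
\[
D_i(v)=h_i(x_i^*+v)-h_i(x_i^*)+q_i^*v-\tfrac12Z_i(0)v^2
\]
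is convex, and $D_i\ge D_i(0)=0$.

From now on $x,y,p,q$ denote deviations from equilibrium. For $\varsigma\in[0,1]$ and an input $e$, consider the system
\begin{equation}\label{eq:err}
Z_ix_i+g_i+\varsigma P_iq_i=e_i,\qquad g_i\in\partial D_i(x_i),
\end{equation}
started at rest and closed by~\eqref{eq:net} and $p_l=f_l(y_l^*+y_l)-p_l^*$.

We use the following standard fact~\cite[Ch.~III]{brezis}. For closed convex $h$, $x(0)\in\operatorname{dom}h$ and $v\in L^2_{\rm loc}$, the inclusion $\dot x+\partial h(x)\ni v$ has a unique solution with $\dot x\in L^2_{\rm loc}$. The map $v\mapsto x$ is $1$-Lipschitz from $L^1$ to $L^\infty$. All other terms in our systems are causal and globally Lipschitz. By Picard iteration, all systems considered here have unique global solutions, which depend causally on their inputs.

\begin{lem}\label{le:ZF}
Let $v\in\mathcal H$, $g\in\mathcal L$ and $t_1\le\infty$. Suppose that, for almost all $t\le t_1$, the pair $(v(t),g(t))$ lies in a fixed monotone subset of $\mathbb R^2$ containing the origin. Then $\langle g1_{[0,t_1]},Mv\rangle\ge0$. Consequently, if $f$ is nondecreasing and $\ell$-Lipschitz with $f(0)=0$, then
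\begin{equation}\label{eq:slope}
\langle f(v),Mv\rangle\ge\ell^{-1}\langle f(v),Mf(v)\rangle .
\end{equation}
\end{lem}
\begin{proof}
For $\re s\ge-\gamma$, the standard integral for fractional powers gives
\[
M(s)=\gamma^{1-\eta}+\int_0^\infty(1-e^{-sh})\,\nu(dh),
\]
where $\nu(dh)$ is a positive multiple of $e^{-\gamma h}h^{\eta-2}dh$. The corresponding integral for $Mv$ converges in $\mathcal L$, because $\|v-v(\cdot-h)\|=O(\min\{h,1\}e^{\lambda h})$.

The monotone set lies in the graph of $\partial D$ for a convex $D$ with $D\ge D(0)=0$. Let $I=\int_0^{t_1}e^{2\lambda t}D(v)\,dt$, which is finite since $D(v)\le gv$. By convexity,
\[
\int_0^{t_1}e^{2\lambda t}g(t)\big(v(t)-v(t-h)\big)dt\ge\int_0^{t_1}e^{2\lambda t}\big(D(v(t))-D(v(t-h))\big)dt\ge(1-e^{2\lambda h})I .
\]
Integrating against $\nu$, and using $gv\ge D(v)$ for the constant term, gives $\langle g1_{[0,t_1]},Mv\rangle\ge M(-2\lambda)I\ge0$. For~\eqref{eq:slope}, apply this to the monotone pair $(v-f(v)/\ell,\ f(v))$.
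\end{proof}

The next lemma shows that one multiplier $M$ serves all sources, whatever their RTTs.

\begin{lem}\label{le:phase}
On the line $\re s=-\lambda$, put $z=s+\gamma$, $\Phi=\Phi_{n_i}(\tau_is+2^{-n_i})$, and
\[
\rho=\min\{1,\tau_i|z|\},\qquad\delta=\rho^2+\gamma\tau_i,\qquad m=\frac{\re M}{|M|},\qquad V=\frac{\re(\Phi\bar M)}{|M|}.
\]
Then
\[
m\ge\max\Big\{\eta,\frac{\gamma}{2|z|}\Big\},\qquad V\ge m|\Phi|,\qquad mV\ge\max\Big\{\frac{\eta\delta^2}{24},\frac{\eta^2\rho^2}2\Big\}.
\]
\end{lem}
\begin{proof}
Drop the index $i$, and assume $\omega\ge0$ by symmetry. Let $u=\tau s+2^{-n}$, $\psi=\arg u$ and $\psi_0=\arg z$. We have $\re z\ge\gamma/2$, and $u-\tau z$ is real and nonnegative. Hence $0\le\psi\le\psi_0<\pi/2$ and $|u|\ge\tau|z|$. Also $\re u\ge2^{-n-1}\ge\gamma\tau/2$ and $\gamma\tau\le2\rho$. Since $m=\cos((1-\eta)\psi_0)$ is at least both $\sin(\eta\pi/2)\ge\eta$ and $\cos\psi_0$, the first claim follows.

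Because $\frac d{dt}\arg(u+t)=-\im u/|u+t|^2$, the phase of $\Phi\bar M$ is
\[
\xi=\psi+\chi-\zeta-(1-\eta)\psi_0,
\]
where
\[
\chi=\arg\frac u{1+u}=\int_0^1\frac{\im u\,dt}{|u+t|^2},\qquad\zeta=\sum_{j=1}^n\int_{2^{-j}}^{2^{\theta-j}}\frac{\im u\,dt}{|u+t|^2}.
\]
The intervals in the sum lie in $[0,1]$ and do not overlap, so $0\le\zeta\le\chi\le\psi$. Therefore
\begin{equation}\label{eq:xi}
-(1-\eta)(\psi_0-\psi)\le\xi\le\chi+\eta\psi-\zeta .
\end{equation}

Suppose $|u|\le1$. Then some $j\in\{1,\dots,n\}$ has $|u|/2\le2^{-j}\le2|u|$. On the $j$th interval $t/|u|\in[1/2,4]$, so the integrand is at least $4\sin\psi/(25t)$. Thus $\zeta\ge\frac{4\ln2}{25}\theta\sin\psi\ge2\eta\psi$, and $\xi\le(1-\eta)\chi$.

Suppose $|u|>1$. Then $\arg(1+u)\ge\psi/2$, so $\xi\le(\frac12+\eta)\psi<\pi/3$.

In both cases $|\xi|\le(1-\eta)\psi_0$, which gives $V=|\Phi|\cos\xi\ge m|\Phi|$. By~\eqref{eq:mod}, $|\Phi|\ge\rho|u|/2\ge\rho^2/2$. Hence $mV\ge\eta^2\rho^2/2$.

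We next show that $V\ge\rho\delta/8$, using $\delta\le\min\{3\rho,3/2\}$. There are three cases.
\begin{itemize}
\item If $\xi\le0$, then~\eqref{eq:xi} gives $V\ge\frac\rho2|u|\cos(\psi_0-\psi)=\frac\rho2\re(u\bar z)/|z|\ge\frac\rho2\tau|z|\ge\rho^2/2$.
\item If $\xi>0$ and $|u|>1$, then $V\ge\frac12\cos\frac\pi3=\frac14$.
\item If $\xi>0$ and $|u|\le1$, then $\cos\xi\ge\cos\chi$, and so
\[
V\ge|u|\re\frac u{1+u}=|u|\frac{\re u+|u|^2}{|1+u|^2}\ge\frac\rho4\Big(\frac{\gamma\tau}2+\rho^2\Big).
\]
\end{itemize}
Finally, the first claim gives $m\rho\ge\eta\rho^2$ and $m\rho\ge\eta\gamma\tau/2$, whether $\rho<1$ or $\rho=1$. Thus $m\rho\ge\eta\delta/3$, and $mV\ge\eta\delta^2/24$.
\end{proof}

By~\eqref{eq:mod}, $|Z_i/M|$ is bounded below on the line. Since $|M|$ is also bounded below, Lemma~\ref{le:phase} gives
\begin{equation}\label{eq:coer}
\|v\|^2+\|Mv\|^2\le\Gamma\langle Z_iv,Mv\rangle\qquad(v\in\mathcal H).
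\end{equation}
A matrix and its transpose have the same norm, so Assumption~\ref{as:O}(iii) gives, for any complex vector $p$,
\begin{equation}\label{eq:load}
\sum_i\frac1{L_i}\Big(\sum_l|R_{li}||p_l|\Big)^2\le\sum_l\frac{|p_l|^2}{\ell_l}.
\end{equation}

\begin{lem}\label{le:master}
There is an absolute $c_0\in(0,1)$ such that the following holds in both cases of Theorem~\ref{th:O}. If $x_i,p_l\in\mathcal H$ and $g_i,e_i\in\mathcal L$ satisfy~\eqref{eq:net} and~\eqref{eq:err}, then
\begin{equation}\label{eq:master}
\sum_i\Big(\tfrac12\langle Z_ix_i,Mx_i\rangle+\langle g_i,Mx_i\rangle\Big)+\varsigma\sum_l\Big(\langle p_l,My_l\rangle-\frac{\langle p_l,Mp_l\rangle}{4\ell_l}\Big)\le\sum_i\langle e_i,Mx_i\rangle .
\end{equation}
\end{lem}
\begin{proof}
On the line we have $-\bar s=s+2\lambda$. Therefore
\begin{equation}\label{eq:diff}
\sum_i\langle P_iq_i,Mx_i\rangle-\sum_l\langle p_l,My_l\rangle=\frac1{2\pi}\int\re\sum_{l,i}R_{li}w_{li}\,p_l\overline{Mx_i}\,d\omega,
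\end{equation}
where $w_{li}=e^{sa_{li}}\big(P_i(s)e^{-s(a_{li}+b_{li})}-e^{2\lambda a_{li}}\big)$.

We have $|e^{sa_{li}}|\le1$, $|e^{2\lambda a_{li}}-1|\le2\gamma\tau_i$ and $|s|\le|z|$. The function $\frac{1+2v}{1+v}e^{-v}-1$ is bounded on the strip $-\frac14\le\re v\le0$ and has a double zero at $v=0$. Hence $|w_{li}|\le C\delta$ if $a_{li}+b_{li}=\tau_i$. If only $a_{li}+b_{li}\le\tau_i$, the corresponding first-order estimate gives $|w_{li}|\le C\rho$.

By Lemma~\ref{le:phase}, a small absolute $c_0$ ensures $2\varepsilon|w_{li}|^2\le mV$ in both cases. Equivalently,
\[
2L_i|M|^2|w_{li}|^2\le\re M\cdot\re(Z_i\bar M).
\]
By Young's inequality and~\eqref{eq:load}, the integrand in~\eqref{eq:diff} has modulus at most
\[
\frac12\sum_i\re(Z_i\bar M)|x_i|^2+\frac{\re M}4\sum_l\frac{|p_l|^2}{\ell_l}.
\]
Now take the inner product of~\eqref{eq:err} with $Mx_i$, sum over $i$, and use $\varsigma\le1$.
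\end{proof}

\begin{prop}\label{pr:gain}
For every $\varsigma\in[0,1]$ and all $e_i\in\mathcal L$, the closed-loop system~\eqref{eq:err} has $x_i\in\mathcal H$ and $g_i\in\mathcal L$.
\end{prop}
\begin{proof}
First consider one source, with $Zx+g=v\in\mathcal L$ and $g\in\partial D(x)$. The signal $x^t=Z^{-1}(v-g1_{[0,t]})$ lies in $\mathcal H$ and agrees with $x$ on $[0,t]$. Lemma~\ref{le:ZF} gives $\langle Zx^t,Mx^t\rangle\le\langle v,Mx^t\rangle$. By~\eqref{eq:coer}, $\|x\|_t\le\Gamma\|v\|$ for all $t$, so $x\in\mathcal L$.

Since $Z(s)-s/k$ is proper, $v'=\dot x/k+g$ lies in $\mathcal L$. Moreover $e^{2\lambda t}g(\dot x+2\lambda x)\ge\frac d{dt}\big(e^{2\lambda t}D(x)\big)$ almost everywhere. Hence
\[
\int_0^te^{2\lambda r}(\dot x/k-v')(\dot x+2\lambda x)\,dr\le0 .
\]
This bounds $\|\dot x\|_t$ uniformly in $t$. Thus $x\in\mathcal H$ and $g\in\mathcal L$.

Call $\varsigma$ \emph{good} if inputs in $\mathcal L$ always produce rates in $\mathcal L$. We have shown that $0$ is good. Let $\varsigma$ be good. Then $e_i-\varsigma P_iq_i\in\mathcal L$, so $x_i\in\mathcal H$ and $g_i\in\mathcal L$ by the first part, and hence $p_l\in\mathcal H$. By Lemma~\ref{le:ZF} and $\re M>0$, the terms of~\eqref{eq:master} containing $g_i$ and the sum over $l$ are nonnegative. With~\eqref{eq:coer} we obtain $\|x\|\le\Gamma\|e\|$.

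Now let $x$ solve the system with another parameter $\varsigma'$. On $[0,t]$ it agrees with the solution for $\varsigma$ and the input $(e+(\varsigma-\varsigma')Pq)1_{[0,t]}$. Since $\|Pq\|_t\le\Gamma\|x\|_t$, we have
\[
\|x\|_t\le\Gamma\|e\|+\Gamma^2|\varsigma-\varsigma'|\,\|x\|_t .
\]
So $\varsigma'$ is good if $|\varsigma-\varsigma'|\le1/(2\Gamma^2)$. Finitely many such steps cover $[0,1]$.
\end{proof}

To finish, take $\lambda=\gamma/2$ and any trajectory of the redesigned network. Multiply its rate deviations by $\min\{[t]_+,1\}$, and recompute $y,p,q$ and the filter states from these signals, starting at rest. Keep the actual $g_i$ for $t\ge1$. On $(0,1)$ use a bounded selection of $\partial D_i$, which exists because $U_i'$ is continuous. Define $e$ by~\eqref{eq:err} with $\varsigma=1$.

Then $e$ is locally square integrable. For $t\ge1+2\max_i\tau_i$ it is a combination of free responses of the filters, which are $O(e^{-\gamma t})$. Thus $e_i\in\mathcal L$. By Proposition~\ref{pr:gain} the rate deviations are $O(e^{-t/T})$. The inequality in~\eqref{eq:T} follows from the minimality of $n_i$.\hfill$\square$

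\section{Proof of Theorems~\ref{th:rate} and~\ref{th:order}}\label{ap:low}

The notation of this appendix is independent of Appendix~\ref{ap:O}. For each type put $G(s)=K_{\tau,\kappa}(s)e^{-\tau s}$. The test network with one source and $\ell=0$ shows that $G$ has no pole in $\re s>-1/(\tau\varphi(\kappa))$.

\begin{lem}\label{le:env}
For each type, $1+G$ omits $(-\infty,0]$ on $\re s>-1/(\tau\varphi(\kappa))$. There is a measurable $\vartheta:(0,\infty)\to[0,\pi]$, common to all types, such that
\begin{equation}\label{eq:env}
\vartheta(\omega)-\pi\le\arg\big(1+G(\ii\omega)\big)\le\vartheta(\omega).
\end{equation}
\end{lem}
\begin{proof}
Take $N_1$ and $N_2$ sources of two types, possibly equal. Put $u_k=N_k\ell$, and let $T$ be the time constant~\eqref{eq:profile}. A zero $s_0$ of $1+u_1G_1+u_2G_2$ with $\re s_0>-1/T$ would give a trajectory with price $\re e^{s_0t}$, which decays too slowly. The possible pairs $(u_1,u_2)$ are dense in the triangle $u_1,u_2\ge0$, $u_1+u_2\le1$, and the function is at least $1$ at $s=0$. By Hurwitz's theorem, it has no zero in $\re s>-1/T$ for any pair in the triangle.

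Taking equal types gives the first claim. In general, the convex hull of $1$, $1+G_1(\ii\omega)$ and $1+G_2(\ii\omega)$ omits $0$. These points thus lie in an open half-plane bounded by a line through $0$, and their arguments differ by less than $\pi$. Let $\vartheta(\omega)$ be the supremum of $0$ and of $\arg(1+G(\ii\omega))$ over all types. It is lower semicontinuous and satisfies~\eqref{eq:env}.
\end{proof}

Define a local average of $\vartheta$ around the frequency $1/\tau$ by
\[
W(\tau)=\frac2\pi\int_0^\infty\vartheta(\omega/\tau)\frac{2\omega\,d\omega}{(1+\omega^2)^2}.
\]
The kernel $2\omega/(1+\omega^2)^2$ has integral one. For a given type, put
\[
F(s)=1+G(s/\tau),\qquad\sigma=\frac1{\varphi(\kappa)},\qquad Q_\sigma(\omega)=\frac\omega{\omega^2+\sigma^2}-\frac\omega{\omega^2+1}.
\]
Then $Q_\sigma\ge0$ on $(0,\infty)$ and $\int_0^\infty Q_\sigma\,d\omega=\ln\varphi(\kappa)$.

\begin{lem}\label{le:key}
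For every type, $F(\sigma)\ge(1+\kappa)/4$ and $F(1)\le e^2$. Moreover,
\begin{equation}\label{eq:slopeF}
-rF'(r)/F(r)\le2-W(\tau/r)\qquad(r>0).
\end{equation}
There is an absolute $C_2\ge1$ such that, for all $a\in(0,1]$,
\begin{equation}\label{eq:key}
\ln(1+\kappa)\le5+\ln\big(1+a^2\varphi(\kappa)^2\big)+\frac{C_2W(\tau)}{a^2}-\frac2\pi\int_0^\infty\vartheta(\omega/\tau)Q_\sigma(\omega)\,d\omega .
\end{equation}
\end{lem}
\begin{proof}
By Lemma~\ref{le:env}, $\sqrt F$ has positive real part on $\re s>-\sigma$, and it is real on the real axis. Harnack's inequality in this half-plane gives $\sqrt{F(0)}\le2\sqrt{F(\sigma)}$. Since $F(0)=1+\kappa$, the first claim follows.

Let $\Lambda=\ln F$, and let $\alpha(\omega)=\im\Lambda(\ii\omega)$, which is odd. The harmonic function $\im\Lambda$ is bounded, so it is the Poisson integral of $\alpha$. Differentiating that integral and using the Cauchy--Riemann equations gives
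\begin{equation}\label{eq:bode}
r\Lambda'(r)=\frac2\pi\int_0^\infty\alpha(r\omega)\frac{2\omega\,d\omega}{(1+\omega^2)^2},\qquad\text{and hence}\qquad\Lambda(\sigma)-\Lambda(1)=-\frac2\pi\int_0^\infty\alpha\,Q_\sigma\,d\omega .
\end{equation}
The first identity and~\eqref{eq:env} give~\eqref{eq:slopeF}.

Next we use the delay. The function $B=(\sqrt F-1)/(\sqrt F+1)$ has modulus below one. Also, $e^sB=K_{\tau,\kappa}(s/\tau)/(1+\sqrt F)^2$ is bounded on $\re s\ge0$. The maximum principle for bounded analytic functions gives $|B|\le e^{-\re s}$ there. As $\Lambda=4\artanh B$,
\[
|\Lambda(s)|\le4\artanh(e^{-\re s})\qquad(\re s>0).
\]
In particular $\Lambda(1)\le2$. For $\epsilon>0$, the function $\Lambda(s+\epsilon)\sinh^4(s/4)/s^3$ is therefore analytic and $O(|s|^{-3})$ on $\re s\ge0$. By Cauchy's theorem, $\int_{\mathbb R}\Lambda(\epsilon+\ii\omega)J(\omega)\,d\omega=0$, where $J(\omega)=\sin^4(\omega/4)/\omega^3$. Taking imaginary parts and letting $\epsilon\to0$ gives
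\[
\int_0^\infty\alpha(\omega)J(\omega)\,d\omega=0 .
\]

Put $b(\omega)=\vartheta(\omega/\tau)-\alpha(\omega)$, which lies in $[0,\pi]$. We have $\omega\le CJ(\omega)$ on $(0,1]$, and $0\le J(\omega)\le C\omega/(1+\omega^2)^2$ on $(0,\infty)$. Hence
\[
\int_0^1b\,\omega\,d\omega\le C\int_0^\infty bJ\,d\omega=C\int_0^\infty\vartheta(\omega/\tau)J\,d\omega\le C_2W(\tau).
\]
Bound $Q_\sigma$ by $\omega/(\omega^2+\sigma^2)$ on $(0,a]$, by $\omega/a^2$ on $[a,1]$, and by $\omega^{-3}$ on $[1,\infty)$. This gives
\[
\frac2\pi\int_0^\infty bQ_\sigma\,d\omega\le\ln(1+a^2/\sigma^2)+\frac{C_2W(\tau)}{a^2}+1 .
\]
Substitute $-\alpha=b-\vartheta(\cdot/\tau)$ in the second identity of~\eqref{eq:bode}. Together with $\ln(1+\kappa)\le\ln4+\Lambda(\sigma)$ and $\Lambda(1)\le2$, this proves~\eqref{eq:key}.
\end{proof}

Set $C_3=e^{5+2C_2}$ and $\kappa_0=2C_3>e^7$.

\begin{proof}[Proof of Theorem~\ref{th:rate}]
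Choose $t_k\to\infty$ such that $\frac2{\pi t_k}\int_0^{t_k}\vartheta(e^{-t})\,dt$ converges to some $\bar\theta\in[0,2]$. Since $\vartheta$ is bounded, the limit is unchanged when $e^{-t}$ is replaced by $\omega e^{-t}$, for any fixed $\omega>0$.

Fix $\kappa\in\mathcal K$ and $a$, and write $\varphi=\varphi(\kappa)$. Put $\tau=e^t$ in~\eqref{eq:key} and average over $t\in[0,t_k]$. By Fubini's theorem and dominated convergence,
\[
\ln(1+\kappa)\le5+\ln(1+a^2\varphi^2)+C_2\bar\theta/a^2-\bar\theta\ln\varphi .
\]
If $\bar\theta=0$, letting $a\to0$ gives $\kappa<e^5$, which is false. So $\theta=\min\{\bar\theta,1\}$ is positive, and it does not depend on $\kappa$. Taking $a^2=\theta$ and using $\varphi\ge1$ gives
\[
1+\kappa\le C_3\big(1+\theta\varphi^{2-\theta}\big).
\]
Since $\kappa\ge2C_3$, we get $\theta\varphi^{2-\theta}\ge\kappa/(2C_3)$. The theorem follows with $c_1=1/(2C_3)$.
\end{proof}

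\begin{proof}[Proof of Theorem~\ref{th:order}]
Apply~\eqref{eq:key} to $\kappa_1$ with $a=1/\varphi(\kappa_1)$, and drop the last term. Since $\kappa_1>e^7$, we obtain
\[
W(\tau)\ge\delta:=\frac1{C_2\varphi(\kappa_1)^2}\in(0,1]\qquad\text{for all }\tau\ge1 .
\]
Fix a type $(\tau,\kappa)$ of order $d$. By~\eqref{eq:slopeF}, $-rF'/F\le2-\delta$ on $(0,1]$. Put $A=e^{16/\delta}$, so that $A\ge110/\delta$.

If $F(\sigma)\le8/\delta$, then $\kappa\le32/\delta\le A$, and we are done. Otherwise, since $F(1)\le e^2<8/\delta$, there is a first $r_1\in(\sigma,1)$ with $F(r_1)=8/\delta$. The rational function $H(r)=K_{\tau,\kappa}(r/\tau)=e^r(F(r)-1)$ is positive on $[\sigma,r_1]$. On this interval,
\[
S(r):=-\frac{rH'}{H}=-r-\frac{F}{F-1}\cdot\frac{rF'}F\le\frac{2-\delta}{1-\delta/8}\le2-\frac\delta2 .
\]
Any real number $S\le2-\delta/2$ satisfies $S\le1+\frac2\delta\dist(S,\mathbb Z)$.

Now $S(r)$ is a signed sum of at most $2d$ terms $\re\frac r{r-z}$, where $z\neq0$ runs over the zeros and poles of $H$. Each term is within $2\min\{r/|z|,|z|/r\}$ of an integer. To see this, compare it with $0$ if $r\le|z|/2$ and with $1$ if $r\ge2|z|$. In between, the bound is trivial. Consequently $\int_0^\infty\dist(S,\mathbb Z)\,dr/r\le8d$, and
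\[
\ln\frac{H(\sigma)}{H(r_1)}=\int_\sigma^{r_1}S\,\frac{dr}r\le\ln\varphi(\kappa)+\frac{16d}\delta .
\]
Finally $H(\sigma)\ge\frac78F(\sigma)\ge\kappa/5$ and $H(r_1)\le22/\delta$. Hence $\kappa/\varphi(\kappa)\le(110/\delta)A^d\le A^{d+1}$.
\end{proof}

\section{Proof of Theorem~\ref{th:S}}\label{ap:S}

Use the notation of Appendix~\ref{ap:O} with $\lambda=1/(2T_S)\le\gamma/16$. Put $E(s)=1/(1+T_Ss)$, so that $|E|\le\min\{2,1/(T_S|\omega|)\}$ on the line. In deviations,~\eqref{eq:AL} reads $p_l=\tilde f_l(y_l+Ep_l/\ell_l)$, where $\tilde f_l$ is nondecreasing and $\ell_l$-Lipschitz with $\tilde f_l(0)=0$. Close~\eqref{eq:err}, with $\varsigma=1$, by
\begin{equation}\label{eq:linkS}
p_l=\tilde f_l\big(y_l+E(\varpi p_l+v_l)/\ell_l\big),\qquad\varpi\in[0,1],
\end{equation}
where $e_i,v_l\in\mathcal L$ are inputs.

Suppose that $\varpi p_l\in\mathcal L$ for all $l$, which is automatic when $\varpi=0$. Then $p_l-\tilde f_l(y_l)$ lies in $\mathcal L$, and its effect can be absorbed in $e$. Proposition~\ref{pr:gain} gives $x_i\in\mathcal H$ and $g_i\in\mathcal L$, and then $p_l\in\mathcal H$.

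Apply~\eqref{eq:slope} to~\eqref{eq:linkS} and to $g_i=D_i'(x_i)$, whose slope is at most $\bar L_i$. Substituting in~\eqref{eq:master} gives
\begin{equation}\label{eq:S1}
\frac14\sum_i\langle Z_ix_i,Mx_i\rangle+\frac1{2\pi}\int|M|\,\Psi\,d\omega\le\sum_i\langle e_i,Mx_i\rangle+\sum_l\frac{\langle p_l,MEv_l\rangle}{\ell_l},
\end{equation}
where, with $\Pi=\sum_l|p_l|^2/\ell_l$ and $m$ as in Lemma~\ref{le:phase},
\[
\Psi=m\sum_i\Big(\frac{|Z_i||x_i|^2}4+\frac{|g_i|^2}{\bar L_i}\Big)+\Big(\frac{3m}4-|E|\Big)\Pi .
\]

For $|\omega|\ge\gamma$ we have $m\ge\gamma/(4|\omega|)\ge2|E|$, because $T_S\gamma\ge8$. Hence $\Psi\ge\eta\Pi/4$.

For $|\omega|\le\gamma$ we have $m\ge1/4$ and $|\tau_is+2^{-n_i}|\le2^{1-n_i}$. By~\eqref{eq:mod}, $|Z_i|\le4\mu_i\le4\bar L_i$. Using $Z_ix_i+g_i=e_i-P_iq_i$, we obtain
\[
\Psi\ge\frac1{128}\sum_i\frac{|P_iq_i-e_i|^2}{\bar L_i}-2\Pi .
\]
In this band $|P_iq_i-(R^Tp)_i|\le C\gamma\tau_i\sum_l|R_{li}||p_l|$. Also $(\gamma\tau_i)^2/\bar L_i\le4^{-n_i}/\mu_i\le1/L_i$. By~\eqref{eq:rank} and~\eqref{eq:load},
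\[
C_1\Pi\le\sum_i\frac{|(R^Tp)_i|^2}{\bar L_i}\le3\sum_i\frac{|P_iq_i-e_i|^2+|e_i|^2}{\bar L_i}+3C^2\Pi .
\]
With $C_1=3C^2+9\cdot128$, it follows that $\Psi\ge\Pi-\sum_i|e_i|^2/\bar L_i$.

The function $ME$ is bounded on the line, and $M$ is bounded for $|\omega|\le\gamma$. Thus~\eqref{eq:S1} and~\eqref{eq:coer} give $\|p\|\le\Gamma(\|e\|+\|v\|)$, with $\Gamma$ independent of $\varpi$.

On $[0,t]$, the solution for another parameter $\varpi'$ agrees with the solution for $\varpi$ and the link input $(v+(\varpi'-\varpi)p)1_{[0,t]}$. As in Proposition~\ref{pr:gain}, the property that inputs in $\mathcal L$ produce prices in $\mathcal L$ therefore passes from $\varpi=0$ to $\varpi=1$ in finitely many steps.

Finally, given any trajectory, multiply the deviations of $x$ and $\hat p$ by $\min\{[t]_+,1\}$, and recompute the other signals as at the end of Appendix~\ref{ap:O}. The result solves the system with $\varpi=1$, some $e_i\in\mathcal L$, and the compactly supported input $v=T_S\dot{\hat p}+\hat p-p$. Hence $x_i,p_l\in\mathcal H$, and the deviations are $O(e^{-t/(2T_S)})$.\hfill$\square$

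\end{document}
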